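# Near-Optimal Cuts for Unbalanced Data at All Scales in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering unbalanced data calls for small cuts around clusters whose sizes may differ by orders of magnitude. We prove an algorithmic compactness theorem for such cuts. Call a set of nodes *regular* if every subset that is $x$ times lighter has expansion larger by a factor $\Omega(\log^3 2x)$. Nothing is assumed about the rest of the graph.

For any graph with $m$ edges and any fixed $\epsilon>0$, we compute $O(\log^3 n)$ families of disjoint blocks in time $m^{1+o(1)}$. Every regular set, of every size, agrees up to an $\epsilon$ fraction with a union of $O(1)$ blocks from one family. The cuts of these blocks add up to at most $1+\epsilon$ times the cut of the set.

This gives almost-linear-time approximation schemes for RatioCut, NCut and size-constrained minimum cut (with $\epsilon$ slack in the size) whenever an optimal cluster is regular. The running time does not depend on the imbalance. We verify regularity for size-constrained cuts of $k$-NN and rank-modulated degree graphs. With no regularity assumption, we obtain such schemes for the squared-cut objective of Qian, Saligrama and Zhao and for a multi-cluster analogue.

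## 1 Introduction and Motivation

Qian, Saligrama and Zhao [1] observed that spectral clustering tends to miss the density valley between two nearby clusters of unequal size. They wanted a minimum cut among those with two sizable sides, a problem later formalized in [2]. Their method generates candidates by spectral clustering on rank-modulated degree (RMD) graphs and keeps the best one. Their analysis gives the limiting value of a fixed hyperplane cut, but no guarantee for the computed cut. They also proposed squaring the cut in the objective, and left open how to optimize the result.

Let $G=(V,E)$ be connected, with $n$ nodes and $m$ edges. Edge weights $w$ and node masses $\mu$ are positive integers bounded by $n^{O(1)}$. Write $\bar S=V\setminus S$, let $w(A,B)$ be the weight between $A$ and $B$, and put

$$c(S)=w(S,\bar S),\qquad \phi(S)=\frac{c(S)}{\mu(S)},\qquad \Phi_p(S)=c(S)^p\Big(\frac1{\mu(S)}+\frac1{\mu(\bar S)}\Big).$$

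Then $\Phi_1$ is RatioCut for unit masses and NCut for degree masses, and $\Phi_2$ is the squared-cut objective. All logarithms are to base 2.

**Example:** Suppose a valley separates a fraction $\delta$ of the data, and its cut is $q$ times the best bisection. RatioCut prefers the valley only if $q<4\delta(1-\delta)$, so smaller clusters need deeper valleys. Minimum cut with size threshold $\delta n$ prefers it whenever $q<1$. To benefit from this, an algorithm needs an approximation ratio close to 1, even when $\delta$ is tiny.

**Discussion:** Published guarantees fall short in two ways.

**(1) Logarithmic Ratios:** The general bounds are $O(\sqrt{\log n})$ for RatioCut [3] and $O(\log n)$ for size-constrained cuts [4]. A recent preprint shows that every constant ratio for uniform sparsest cut is NP-hard [5], so some assumption is needed. Objectives with a weaker balancing term were studied by Cahill et al. [8], through a relaxation without an approximation guarantee.

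**(2) Gaps That Grow with the Sample:** Guruswami and Sinop [6] obtain ratio $1+\epsilon$ under an eigenvalue condition, which does not give polynomial time even on grids. The closest earlier result is due to Arora, Ge and Sinop [7]. They obtain ratio $1+\epsilon$ for sparsest cut in time $2^{O(x)}\mathrm{poly}(n)$ if all sets of size at most $n/x$ expand more than the optimum by a factor $C_\epsilon\sqrt{\log n\log x}$. On a $D$-dimensional grid the available factor is of order $x^{1/D}$. This forces $x\gtrsim(\log n)^{D/2}$, and the time is superpolynomial for $D\ge3$.

**Our Approach:** We require a gap of order $\log^3 2x$, with no dependence on $n$, and only among subsets of the cluster itself. The gap is required for all $x$, so neither our hypothesis nor that of [7] contains the other. We then build a single dictionary of cuts that approximates all such clusters, optimal or not. Outliers and better cuts elsewhere in the graph do not interfere.

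We borrow several ideas:

- Routing between two halves of a graph comes from the cut-matching game [9] and its local form [10]. Our copying rule resembles the voter model [11].
- Repairing an approximate cluster by a minimum cut follows Andersen and Lang [12], as does [7]. We make all repairs at once using isolating cuts [13].
- Random merging is in the spirit of Karger and Stein [14]. Its analysis uses the nesting property of flows and the monogamy inequality for minimum cuts [15, 16].

Sec. 2 gives the algorithm, Sec. 3 the main theorem and Sec. 4 its consequences. Deferred proofs are in the appendix.

## 2 Cut Dictionary: Main Idea

A *packing* is a family of pairwise disjoint subsets of $V$, called *blocks*. The algorithm outputs packings.

Internally it maintains fractional sets called *groups*. Group $j$ is a vector $x_j\in\mathbb R_{\ge0}^V$, and $\sum_jx_j\le\mu$ at every node. The unassigned mass is $x_0=\mu-\sum_jx_j$. We write $x_j(T)=\sum_{v\in T}x_j(v)$ and $x_Q=\sum_{j\in Q}x_j$. The vector $\mu_T$ equals $\mu$ on $T$ and zero elsewhere.

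The steps are as follows. The parameters $\lambda,\eta_t,t_0,r,R$ are fixed in Sec. 3.

**(1) Scaling:** Divide $\mu$ and $w$ by powers of two, so that the target set $S$ has $\mu(S),c(S)\in(\frac12,1]$. All $O(\log^2n)$ possible scalings are tried.

**(2) Growth:** Start from singletons. Repeatedly delete a random half of the light groups, and let the other half take over their mass along a maximum flow.

**(3) Boundary Recovery:** Convert each group into a block by a minimum cut, and output the resulting packing.

**(4) Merging:** Fuse some groups at random, guided by another flow.

A *trial* runs step (2) once and then alternates steps (3) and (4) $r$ times.

### 2.1 Growth

Initially each node $j$ founds a group $x_j=\mu_{\{j\}}$. We run rounds $t=t_1,t_1-1,\dots,t_0+1$, where $t_1=\lfloor\log(1/\min_v\mu(v))\rfloor=O(\log n)$. If $t_1\le t_0$ there are no rounds. A surviving group $j$ is *active* in round $t$ if its founder has $\mu(j)\le2^{-t}$. A round has three parts.

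1. Each active group independently becomes a *winner* or a *loser* by a fair coin. Let $a$ and $b$ be the sums of the winners' and losers' vectors.
2. Compute a maximum flow with supply $a(v)$ and demand $b(v)$ at each node $v$, and edge capacities $\eta_tw$. Decompose it into paths, allowing paths of length zero.
3. Share the paths starting at $u$ among the winners, splitting paths if needed, so that winner $j$ owns value at most $x_j(u)$. Each path owned by $j$ adds its value to $x_j$ at its endpoint. Nothing is subtracted at $u$. Finally, delete the losers.

The constraint $\sum_jx_j\le\mu$ is preserved. A group at most doubles in a round, so every active group has mass at most $2^{-t}$ when round $t$ starts.

Paths are shared greedily, which creates at most one extra path for each nonzero entry of a winner. We abandon the trial if the number of nonzero entries, summed over the rounds, exceeds $Cm\log^2n$ for a large constant $C$.

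### 2.2 Boundary Recovery

Form a network $\hat G$ by adding to $G$ one terminal for each group and a terminal $0$. Join terminal $j$ to node $v$ with capacity $\lambda x_j(v)$. For a family $Q$ of groups, let $F(Q)$ be the minimum cut value between $Q$ and all other terminals. Adding up capacities gives

$$F(Q)=\min_{T\subseteq V}\big\{c(T)+\lambda\|x_Q-\mu_T\|_1\big\}.\tag{1}$$

As a terminal cut function, $F$ is submodular, and $F(\emptyset)=0$.

The isolating cut lemma [13, Theorem 1.5 and its proof] computes, for every terminal, a minimum cut separating it from all the others. The resulting sides are pairwise disjoint, and the computation takes $O(\log n)$ maximum flows on networks of comparable size. We thus obtain disjoint sets $B_j\subseteq V$ attaining (1) for $Q=\{j\}$. The nonempty ones form the output packing.

### 2.3 Merging

Give each group an independent uniform color in $\{1,\dots,R\}$. Let $\mathcal R$ and $\mathcal B$ be the groups of colors 1 and 2. For a flow in $\hat G$ that is conserved on $V$, let $y(Q)$ be the net outflow from the terminals in $Q$. Always $|y(Q)|\le F(Q)$. We compute a flow with

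$$y(\mathcal R)=F(\mathcal R),\qquad -y(\mathcal B)=F(\mathcal B).\tag{2}$$

First take a maximum flow from $\mathcal R$ to all other terminals. Then augment it by a maximum residual flow from the terminals outside $\mathcal B$ to $\mathcal B$. The source side of the first minimum cut has no outgoing residual arc and contains no terminal of $\mathcal B$, so the flow across that cut does not change. At the end, some cut separating $\mathcal B$ from the other terminals is saturated as well. This gives (2).

Decompose the flow into terminal-to-terminal paths, discarding cycles. Let $g_{ij}$ be the total value of the paths with endpoints $\{i,j\}$. Link each pair of groups independently with probability $g_{ij}/(1+g_{ij})$. Replace each connected component of linked groups by its sum.

## 3 Analysis

**Regularity condition:** Let $\kappa\ge1$. A set $\emptyset\ne S\subsetneq V$ is *$\kappa$-regular* if

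$$\phi(T)\ \ge\ \frac{\phi(S)}{\kappa}\,\log^3\frac{2\mu(S)}{\mu(T)}\qquad\text{for all nonempty }T\subseteq S.\tag{3}$$

For $d\ge1$, it is *$(\kappa,d)$-regular* if the same holds with $(\mu(S)/\mu(T))^{1/d}$ in place of the logarithmic factor. This second condition is a $d$-dimensional isoperimetric inequality.

A regular set need not be connected or locally optimal. Some growth in (3) is necessary for the next theorem: without it, all the exponentially many halves of a complete graph would qualify.

**Theorem 1.** *Let $\kappa\ge1$ and $0<\epsilon\le\frac12$. There are numbers $r=2^{(\kappa/\epsilon)^{O(1)}}$ and $\Gamma=2^{r^{O(1)}}$, and a randomized algorithm that outputs $O(\Gamma\log^3n)$ packings in time $\Gamma m^{1+o(1)}$, with the following property.*

*With probability at least $1-1/n$, for every $\kappa$-regular set $S$, one of the packings contains blocks $B_1,\dots,B_q$ with $q\le r$ and*

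$$\mu\Big(S\,\triangle\bigcup_iB_i\Big)\le\epsilon\,\mu(S),\qquad \sum_ic(B_i)\le(1+\epsilon)\,c(S).$$

*The same holds for $(\kappa,d)$-regular sets, with $r=(\kappa d/\epsilon)^{O(d)}$.*

*Proof.* **Parameters.** In the first case let $\psi(x)=\log^3 2x$. In the second let $\psi(x)=54d^3x^{1/d}$ and multiply $\kappa$ by $54d^3$. Since $\log2x\le3d(2x)^{1/(3d)}$, in both cases $\psi$ is increasing and $\psi(x)\ge\log^32x$ for $x\ge1$. Regularity now reads

$$\phi(T)\ge\kappa^{-1}\phi(S)\,\psi\big(\mu(S)/\mu(T)\big).\tag{4}$$

Let $\lambda$ be the power of two in $[24/\epsilon,48/\epsilon)$. Let $\eta_t\le1$ be the least power of two with

$$\eta_t\ge\max\{\psi(2^{t/2})^{-2/5},\ 2^{-t/4}\}.$$

Choose a positive integer $t_0$, and then $r$ and $R$, so that

$$60\kappa^{3/2}\sum_{t>t_0}\eta_t\le\lambda^{-2},\qquad r=2^{t_0+3},\qquad R=32\lambda^2r.\tag{5}$$

We have $\eta_t=O(t^{-6/5})$ in the first case and $\eta_t\le2\cdot2^{-t/(5d)}$ in the second. This gives the stated bounds on $r$. Also (5) forces $r\ge\lambda$, so $R=r^{O(1)}$.

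**One set.** Fix a regular set $S$ and its scaling. Call a family $Q$ of groups *good* if

$$|Q|\le r,\qquad\|x_Q-\mu_S\|_1\le\lambda^{-2}.$$

Taking $T=S$ in (1) shows that a good family has $F(Q)\le c(S)+1/\lambda\le2$. Call it *settled* if

$$\sum_{j\in Q}F(\{j\})\le F(Q)+1/\lambda.$$

For a good settled family, the blocks of Sec. 2.2 satisfy

$$\sum_{j\in Q}\big(c(B_j)+\lambda\|x_j-\mu_{B_j}\|_1\big)\le c(S)+2/\lambda\le2.$$

They are disjoint, so the triangle inequality gives

$$\mu\Big(S\,\triangle\bigcup_{j\in Q}B_j\Big)\le\frac3\lambda,\qquad\sum_{j\in Q}c(B_j)\le c(S)+\frac2\lambda.\tag{6}$$

By Lemma 2 below, growth produces a good family with probability at least $\frac14$. While the family is unsettled, Lemma 3 shows that a merging step reduces $|Q|$ and preserves $x_Q$ with conditional probability at least $R^{-r-1}$. A family of one group is settled, so at most $r-1$ such steps are needed. Hence a trial achieves (6) with probability at least

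$$\tfrac14R^{-(r+1)(r-1)}\ge R^{-r^2}=:\pi.$$

**All sets.** Scan the regular sets belonging to one scaling in order of increasing cut. Keep a set if its distance $\mu(\cdot\,\triangle\,\cdot)$ from every previously kept set exceeds $6/\lambda$. Let $\mathcal N$ be the kept family.

A trial offers at most $r(n+1)^r$ unions of at most $r$ blocks from one packing. Each union is within $3/\lambda$ of at most one member of $\mathcal N$. Taking expectations gives $\pi|\mathcal N|\le r(n+1)^r$. By a union bound, $2^{r^{O(1)}}\log n$ independent trials per scaling achieve (6) for all kept sets of all scalings, with probability at least $1-1/n$.

Every regular $S$ is within $6/\lambda$ of a kept set whose cut is no larger. The blocks for that set approximate $S$ with mass error at most $9/\lambda\le\epsilon\mu(S)$ and cut excess at most $2/\lambda\le\epsilon c(S)$.

**Running time.** A trial uses $O(r\log n)$ maximum flows on networks with $O(m\log^2n)$ edges. All capacities are multiples of a common power of two of size $n^{-O(1)}$, and integral flows preserve this property.

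On $M$ edges, an exact maximum flow with polynomially bounded integer capacities takes time $M^{1+o(1)}$ [18]. Dynamic trees give the endpoints and values of a decomposition into at most $M$ paths in time $O(M\log M)$ [19]. Summing over trials and scalings proves the theorem. ∎

**Lemma 2.** *Let $S$ satisfy (4), with $\mu(S),c(S)\in(\frac12,1]$. With probability at least $\frac14$, growth is not abandoned and the surviving groups founded in $S$ form a good family.*

**Lemma 3.** *Let $Q$ be good and unsettled. With probability at least $R^{-r-1}$, a merging step links two groups of $Q$ and links no group of $Q$ to a group outside $Q$.*

## 4 Applications

The results below are theoretical. The constant $\Gamma$ is very large, and we report no experiments. All algorithms succeed with probability at least $1-1/n$.

### 4.1 Two Clusters

**Corollary 4.** *For fixed $\kappa$ and $\epsilon$, each of the following can be computed in time $m^{1+o(1)}$.*

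*(a) Given any $\sigma>0$, a cut with both sides of mass at least $(1-\epsilon)\sigma$ and value at most $(1+\epsilon)c(S)$, for every $\kappa$-regular $S$ with $\sigma\le\mu(S)\le\mu(V)/2$, provided one exists. The time does not depend on $\sigma$.*

*(b) A $(1+\epsilon)$-approximate RatioCut or NCut, if the lighter side of some optimum is $\kappa$-regular.*

*(c) For any fixed $p>1$ and every graph, a $(1+\epsilon)$-approximate minimizer of $\Phi_p$.*

*Proof.* Apply Theorem 1 with accuracy $\epsilon/3$. In each packing, bucket the blocks by mass in powers of $1+\epsilon/3$. Keep the $r$ blocks of smallest cut in each bucket, and list all unions of at most $r$ kept blocks from one packing. Since $(\log n)^r\le2^{r^2+(\log\log n)^2}$, the list has $2^{r^{O(1)}}n^{o(1)}$ members.

Replace the blocks representing a regular set $S$ by distinct kept blocks from the same buckets, with no larger total cut. Cuts are subadditive, so the resulting listed set $B$ has

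$$|\mu(B)-\mu(S)|\le\epsilon\mu(S),\qquad c(B)\le(1+\epsilon)c(S).$$

If $S$ is the lighter side, then also $\mu(\bar B)\ge(1-\epsilon)\mu(\bar S)$. Scanning the list proves (a). Moreover $\Phi_p(B)\le(1+\epsilon)^p(1-\epsilon)^{-1}\Phi_p(S)$, which proves (b) after rescaling $\epsilon$.

For (c), let $S$ be the lighter side of a minimizer. For nonempty $T\subseteq S$, optimality gives

$$\frac{c(T)^p}{c(S)^p}\ge\frac{\mu(T)\mu(\bar T)}{\mu(S)\mu(\bar S)}\ge\frac{\mu(T)}{\mu(S)}.$$

So $S$ is $(1,\frac p{p-1})$-regular, and the same argument applies. ∎

The case $p=2$ answers the squared-cut question of [1], up to a factor $1+\epsilon$.

### 4.2 Multiple Clusters

For $0<\alpha<1$ let $\Psi(S)=c(S)/\mu(S)^\alpha$. Up to a constant factor, the objective of [8] is $\sum_i\Psi(S_i)$ over partitions into $K$ parts. We also consider the version in which nodes may be left unassigned as outliers.

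**Corollary 5.** *Fix $K\ge2$, $\alpha$ and $\epsilon$. On every graph with $n\ge K$, the minimum of $\sum_{i=1}^K\Psi(S_i)$ over disjoint nonempty sets can be approximated within $1+\epsilon$ in time $m^{1+o(1)}$. Over partitions of $V$, it can be approximated within $2+\epsilon$ in the same time.*

*Proof.* Let $S_1,\dots,S_K$ be optimal disjoint sets. No subset of $S_i$ has smaller $\Psi$, so $S_i$ is $(1,\frac1{1-\alpha})$-regular. Apply Theorem 1 with accuracy $\theta^4$, for a small $\theta$.

Among the blocks representing $S_i$, discard those with $\mu(B\setminus S_i)>\theta^2\mu(B)$. The others have total mass at least $(1-2\theta^2)\mu(S_i)$. Since $\sum\mu(B)^\alpha\ge(\sum\mu(B))^\alpha$, one of them, $A_i$, has $\Psi(A_i)\le(1+O(\theta^2))\Psi(S_i)$. These blocks are pairwise *compatible*, meaning that

$$\mu(A_i\cap A_j)\le\theta^2\big(\mu(A_i)+\mu(A_j)\big).$$

A block is incompatible with fewer than $\theta^{-2}$ blocks of any one packing. By exchanging one block at a time, we may therefore restrict each packing to its $\lceil K\theta^{-2}\rceil$ blocks of smallest $\Psi$. Only polylogarithmically many $K$-tuples remain. Take the best compatible one, again written $A_1,\dots,A_K$. Let $\Lambda$ be its value and put $a_i=\mu(A_i)$.

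We make these sets disjoint in two passes.

First consider each pair with $\theta a_i\le a_j\le a_i$. Since $c(A\setminus B)+c(B\setminus A)\le c(A)+c(B)$, their current intersection can be deleted from one of them without increasing its cut. The mass lost is at most $2\theta a_j$.

Then, whenever $a_j<\theta a_i$, delete from set $i$ the set $j$ left by the first pass. This loses mass at most $\theta a_i$ and adds at most $c(A_j)\le\Lambda\theta^\alpha a_i^\alpha$ to the cut.

The final value is at most $\Lambda(1+K^2\theta^\alpha)/(1-2K\theta)$. A small enough $\theta$ proves the first claim.

For partitions, add all unassigned nodes to the heaviest set. Its new cut is at most the sum of the other cuts, so the objective at most doubles. ∎

### 4.3 RMD Graphs

The hypothesis of Corollary 4(a) holds for the graphs of [1] in the following setting, even for polynomially small cluster fractions.

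**Proposition 6.** *Draw $n$ points i.i.d. from a density on $[0,1]^D$ bounded above and below by positive constants. Join each point to its nearest neighbors, their number chosen by any rule between $c_1k$ and $c_2k$, where $c_1,c_2>0$ are constants. Use undirected unit-weight edges and unit masses.*

*There are constants $C,\kappa$ such that, if $k\ge C\log n$, the following holds with probability tending to 1. For every $\sigma\in[k^2,n/3]$, the smaller side of every minimum cut among those with both sides of size at least $\sigma$ is $(\kappa,2D)$-regular.*

The algorithm needs neither the coordinates of the points nor any lower bound on the depth of the valley.

## References

[1] J. Qian, V. Saligrama, M. Zhao. Graph construction for learning with unbalanced data. arXiv:1112.2319.

[2] C. Aksoylar, J. Qian, V. Saligrama. Clustering and community detection with imbalanced clusters. arXiv:1608.07605.

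[3] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.

[4] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[5] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[6] V. Guruswami, A. K. Sinop. Approximating non-uniform sparsest cut via generalized spectra. arXiv:1112.4109.

[7] S. Arora, R. Ge, A. K. Sinop. Towards a better approximation for sparsest cut? *FOCS*, 2013.

[8] N. Cahill, T. Hayes, R. Meinhold, J. Hamilton. Compassionately conservative balanced cuts for image segmentation. *CVPR*, 2018.

[9] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.

[10] A. Anand, E. Lee, J. Li, T. Saranurak. Approximating small sparse cuts. arXiv:2403.08983.

[11] R. Holley, T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.*, 1975.

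[12] R. Andersen, K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.

[13] J. Li, D. Panigrahi. Deterministic minimum cut in poly-logarithmic maximum flows. *FOCS*, 2020; arXiv:2111.02008.

[14] D. Karger, C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.

[15] P. Hayden, M. Headrick, A. Maloney. Holographic mutual information is monogamous. *Phys. Rev. D*, 2013.

[16] S. Cui, P. Hayden, T. He, M. Headrick, B. Stoica, M. Walter. Bit threads and holographic monogamy. arXiv:1808.05234.

[17] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 2004.

[18] J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[19] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

[20] B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.

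[21] N. Bao et al. The holographic entropy cone. *JHEP*, 2015.

## Appendix: Supplementary Material

The first two proofs use the auxiliary Lemmas 7 and 8, which are proved at the end.

**Proof of Lemma 2:**

Let $Q$ be the current family of groups founded in $S$. Define the misplaced mass and the lost mass by

$$W=\sum_{j\in Q}x_j(\bar S)+\sum_{j\notin Q,\ j\ne0}x_j(S),\qquad L=x_0(S).$$

Then $\|x_Q-\mu_S\|_1=W+L$, and initially $W=L=0$. Condition on the state before round $t$. Write $\eta=\eta_t$, and use primes for values after the round.

*Misplaced mass.* Split $W$ into the contributions of inactive groups, winners and losers. Each new unit of misplaced mass either is a copy of a winner's misplaced mass or arrives along a path crossing the cut of $S$. Each unit is copied at most once, and crossing paths have total value at most $\eta c(S)\le\eta$. Therefore

$$W'\le W_{\rm inactive}+2W_{\rm winners}+\eta.$$

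An active group wins with probability $\frac12$, so

$$\mathbb EW'\le W+\eta.\tag{7}$$

*Lost mass.* The increment $L'-L$ is the unmet demand in $S$. Let $Y$ be the set of nodes not reachable from the source in the residual network. By maximality of the flow:

- all unmet demand lies in $Y$;
- all supply in $Y$ is used;
- every edge between $\bar Y$ and $Y$ is saturated towards $Y$.

Put $T=Y\cap S$ and $\xi=b-a$. The net flow into $T$ along edges is at least $\eta w(T,S\setminus T)-\eta c(S)$. Hence

$$L'-L\le\xi(T)-\eta w(T,S\setminus T)+\eta.\tag{8}$$

Let $\mathcal P$ be the partition of $S$ from Lemma 7, which does not depend on the coins. Since $|\xi|\le\mu$, each $P\in\mathcal P$ satisfies

$$\xi(T\cap P)\le|\xi(P)|+\min\{\mu(T\cap P),\mu(P\setminus T)\}\le|\xi(P)|+\eta w(T\cap P,P\setminus T).$$

Summing and substituting in (8) gives

$$L'-L\le\eta+\sum_{P\in\mathcal P}|\xi(P)|.$$

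Write $p_P=\mu(P)/\mu(S)$. By Lemma 7 and the choice of $\eta$, the pieces with $p_P\le2^{-t/2}$ have total mass at most

$$\frac{(5\kappa/\eta)^{3/2}}{\psi(2^{t/2})}\le(5\kappa)^{3/2}\eta\le12\kappa^{3/2}\eta.$$

This also bounds their contribution to the sum.

There are at most $2^{t/2}$ other pieces. For each of them, $\xi(P)=\sum_j\pm x_j(P)$ is a sum over active groups with independent fair signs. Thus

$$\mathbb E\,\xi(P)^2=\sum_{j\text{ active}}x_j(P)^2\le2^{-t}\mu(P).$$

By Cauchy–Schwarz, their expected total contribution is at most $(2^{t/2}\,2^{-t})^{1/2}=2^{-t/4}\le\eta$. Together with (7), this gives

$$\mathbb E(W'+L')\le W+L+15\kappa^{3/2}\eta_t.$$

By (5), the final error has expectation at most $\lambda^{-2}/4$.

*Number of groups.* Group $j$ survives with probability

$$2^{-\max\{0,\ \lfloor\log(1/\mu(j))\rfloor-t_0\}}\le2^{t_0+1}\mu(j).$$

So at the end $\mathbb E|Q|\le2^{t_0+1}=r/4$.

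*Number of entries.* Let $N$ count the nonzero entries of all groups. The flow has $O(m)$ paths, so greedy sharing gives $N'\le N_{\rm inactive}+2N_{\rm winners}+O(m)$. Hence $\mathbb EN'\le N+O(m)$, and the expected sum over all rounds is $O(m\log^2n)$.

By Markov's inequality, each of the three possible failures (error above $\lambda^{-2}$, more than $r$ groups, abandonment) has probability at most $\frac14$. ∎

**Proof of Lemma 3:**

For disjoint families of groups put

$$I(A,B)=F(A)+F(B)-F(A\cup B).$$

By submodularity, $I$ is nonnegative and nondecreasing in each argument. Let $\gamma=1/(\lambda r)$, so that $R=32\lambda/\gamma$.

Enumerate $Q$ as $j_1,j_2,\dots$. Since $Q$ is unsettled,

$$\frac1\lambda<\sum_{j\in Q}F(\{j\})-F(Q)=\sum_iI\big(\{j_i\},\{j_1,\dots,j_{i-1}\}\big).$$

Some term exceeds $\gamma$. By monotonicity, there is a split $Q=Q_1\sqcup Q_2$ with $I(Q_1,Q_2)\ge\gamma$. Taking $T=\emptyset$ in (1) also gives $F(Q_1),F(Q_2)\le2\lambda$.

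With probability at least $R^{-r}$, all of $Q_1$ receives color 1 and all of $Q_2$ receives color 2. Condition on this event, and let $C_i$ be the groups outside $Q$ of color $i$. Lemma 8 and the symmetry of the colors give

$$\mathbb E\big[I(Q_1,C_1)+I(Q_2,C_2)\big]\le8\lambda/R=\gamma/4.$$

With probability at least $\frac12$, this sum is at most $\gamma/2$. Assume that it is. By (2),

$$y(Q_1)=F(Q_1\cup C_1)-y(C_1)\ge F(Q_1\cup C_1)-F(C_1)=F(Q_1)-I(Q_1,C_1).$$

Likewise $-y(Q_2)\ge F(Q_2)-I(Q_2,C_2)$. Adding the two bounds gives

$$y(Q_1)-y(Q_2)\ge F(Q)+\gamma/2.\tag{9}$$

Let $g_{\rm in}$ be the total value of the paths between $Q_1$ and $Q_2$. Let $g_{\rm out}$ be that of the paths between $Q$ and all other terminals. Paths of the second kind cross the minimum cut defining $F(Q)$, so $g_{\rm out}\le F(Q)\le2$. The left side of (9) is at most $2g_{\rm in}+g_{\rm out}$. Hence $g_{\rm in}\ge\gamma/4$.

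The probability that no link leaves $Q$ is at least $e^{-g_{\rm out}}\ge e^{-2}$. Independently, some link joins $Q_1$ to $Q_2$ with probability at least $1-(1+g_{\rm in})^{-1}\ge\gamma/5$. The overall probability is at least

$$R^{-r}\cdot\tfrac12\cdot e^{-2}\cdot\tfrac\gamma5\ge R^{-r-1}.\qquad∎$$

**Proof of Proposition 6:**

We may assume $k\le\sqrt n$. Divide the cube into $\Theta(n/k)$ equal cubical cells. By Chernoff's bound, with probability tending to 1, every cell contains within a factor two of its expected number of points, hence $\Theta(k)$ points.

Choose the cells small enough, by a constant factor, and then $C$ large enough. A ball around a point that just covers its own and the adjacent cells then holds fewer than $c_1k$ points. So all points in equal or adjacent cells are joined. The lower bound on cell counts also shows that every edge spans $O(1)$ cell widths.

Take the smallest corner cube of cells that contains at least $\sigma$ points. Its side is $O((\sigma/k)^{1/D})$ cells, and it contains at most $\sigma+o(n)$ points, so it is feasible. Its cut is $O(k^2(\sigma/k)^{1-1/D})$. The smaller side $S$ of an optimum, of size $s\ge\sigma$, therefore has

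$$\phi(S)=O\big(k(k/s)^{1/D}\big).$$

Now let $T\subseteq S$ have size $z\ge1$. Let $T'$ consist of all points in the cells where $T$ has a strict majority.

If $|T\triangle T'|\ge z/2$, the edges inside cells already give $c(T)=\Omega(kz)$.

Otherwise $z/2\le|T'|\le3n/4$, so the majority cells and the remaining cells both number $\Omega(z/k)$. A set $A$ of at most half the nodes of a cubical $D$-dimensional grid has edge boundary at least $|A|^{1-1/D}$ [20]. Hence $\Omega((z/k)^{1-1/D})$ adjacent pairs consist of one cell of each kind. Each pair contributes $\Omega(k^2)$ edges to $c(T)$.

In both cases $\phi(T)=\Omega(k\min\{1,(k/z)^{1/D}\})$. Since $s\ge k^2$,

$$\frac{\phi(T)}{\phi(S)}=\Omega\big(\min\{s/k,\ s/z\}^{1/D}\big)=\Omega\big((s/z)^{1/(2D)}\big).\qquad∎$$

The next lemma combines recursive splitting along sparse cuts, as in [17], with regularity. The algorithm never computes this partition.

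**Lemma 7.** *Let $S$ be as in Lemma 2 and let $0<\eta\le1$. There is a partition $\mathcal P$ of $S$ such that*

$$\eta\,w(T,P\setminus T)\ge\min\{\mu(T),\mu(P\setminus T)\}\qquad\text{for all }T\subseteq P\in\mathcal P,$$

*and, with $p_P=\mu(P)/\mu(S)$,*

$$Z:=\sum_Pp_P\,\psi(1/p_P)\le(5\kappa/\eta)^{3/2}.$$

*Proof.* Start from $\{S\}$ and split along a violating subset as long as one exists. Let $H=\sum_Pp_P\log(1/p_P)$. A split whose lighter part has relative mass $p$ cuts weight less than $p\mu(S)/\eta$ and increases $H$ by at least $p$. At the end, (4) therefore gives

$$\frac{c(S)Z}{\kappa}\le\sum_Pc(P)\le c(S)+\frac{2\mu(S)H}{\eta}.$$

Since $\mu(S)\le2c(S)$, we get $Z\le\kappa(1+4H/\eta)$. Jensen's inequality gives $H^3\le Z$, and $Z\ge1$. Hence $Z\le5\kappa Z^{1/3}/\eta$, which is the claim. ∎

The last lemma is a known consequence of monogamy [15]. We include a direct proof by the contraction method of [21].

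**Lemma 8.** *For disjoint families of groups $A,C_1,\dots,C_R$ with $R\ge3$,*

$$\sum_{i=1}^RI(A,C_i)\le2F(A).$$

*Proof.* Let $\hat c$ be the cut function of $\hat G$. Let $X_i$ be the side containing $A\cup C_i$ of a cut attaining $F(A\cup C_i)$. For a node $v$ of $\hat G$ put $J(v)=\{i:v\in X_i\}$, and define

$$Y_i=\{v:J(v)=\{i\}\},\qquad U_\ell=\{v:|J(v)|\ge\ell\}\quad(3\le\ell\le R).$$

Adding one index to $J$ changes exactly one of these membership conditions. So an edge $uv$ is cut by at most $|J(u)\triangle J(v)|$ of the sets $Y_i,U_\ell$, and this is the number of sets $X_i$ that cut it.

The terminals in $Y_i$ are exactly $C_i$, and those in $U_\ell$ are exactly $A$. Thus

$$\sum_iF(A\cup C_i)\ge\sum_i\hat c(Y_i)+\sum_{\ell=3}^R\hat c(U_\ell)\ge\sum_iF(C_i)+(R-2)F(A).$$

Rearranging proves the lemma. ∎
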